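# Conversational Recommendation Beyond the √d Misspecification Barrier: Minimax Regret With Broad Key-Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—When rewards deviate from a $d$-dimensional linear model by $\epsilon$, a bandit recommender can be forced to lose about $\epsilon\sqrt d$ per round. It has been unclear whether asking users about key-terms can reduce this loss, since the answers are misspecified too. We show that it can, and we determine by how much. Suppose that the error in an answer is an $L$-Lipschitz function of the key-term's feature, and that the agent may form key-terms covering up to $s$ items. With $m$ user clusters, $T$ rounds and conversation rate $b$, the minimax cost of misspecification per round is $\min\{\epsilon\sqrt d,\,L\sqrt{d/k_*}\}$ up to logarithmic factors, where $k_*=\max\{1,\min\{s,d,L\sqrt{bT/m}\}\}$. For $L=O(\epsilon)$, broad key-terms therefore remove the factor $\sqrt d$, although neither smoothness nor conversation does so alone. The upper bound is attained by a polynomial-time algorithm that does not know $\epsilon$, $L$ or the clusters, and needs neither diverse items nor uniform arrivals. For separated clusters, finding them adds a term polylogarithmic in $T$. The lower bound covers every adaptive questioning strategy.**

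***Index Terms*—Conversational recommendation, misspecified model, clustering of bandits, key-term design, minimax regret.**

## I. Introduction

A conversational recommender learns from the rewards of recommended items and from answers to questions about *key-terms*, which are weighted groups of items [2]. Both kinds of feedback are usually modeled as linear in a user's preference vector. Clustering of bandits then allows similar users to share their data [3].

Dai et al. [1] let both kinds of feedback deviate from linearity by up to $\epsilon$. For this problem, called online learning and clustering of misspecified users (OLCMU), they give the regret bound $O(\epsilon T\sqrt{md\log T}+d\sqrt{mT}\log T)$. They also state a lower bound of order $\epsilon T\sqrt d$, inherited from misspecified linear bandits [5], [6]. The factor $\sqrt d$ is serious. With $d=50$ and $\epsilon=0.2$, as in their experiments, $\epsilon\sqrt d$ exceeds the whole reward range.

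Neither bound shows any benefit from conversation. This leaves a basic question: *can misspecified answers protect a recommender against misspecified rewards?*

The answer depends on the *breadth* of a key-term, meaning the number of items it covers. In an exactly linear model, breadth adds nothing, because a key-term has the same mean feedback as a random item drawn from it. Under misspecification, a broad key-term probes the user inside the convex hull of the catalog, which recommendations cannot do. A smooth deviation can hide a strong preference on almost all individual items. We show that it cannot also hide that preference on their blends.

| Key-terms | Error in the answers | Cost per round with enough questions, up to logarithms |
|---|---|---|
| any breadth | bounded by $\epsilon$ | $\epsilon\sqrt d$ |
| single items | also $\epsilon$-Lipschitz | $\epsilon\sqrt d$ |
| breadth $s\le d$ | also $\epsilon$-Lipschitz | $\epsilon\sqrt{d/s}$ |

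This article makes three contributions.

**Minimax Characterization:** We determine how the cost of misspecification depends on breadth, smoothness, question budget and number of clusters. For $L=\epsilon$ and a constant conversation rate, the minimax regret, apart from the cost of finding the clusters, is

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{mdT}+\sqrt{\epsilon d}\;m^{1/4}T^{3/4}+\epsilon T\sqrt{1+d/s}\Big\}\Big).\tag{1}$$

**Algorithm Design:** Our algorithm, BLEND, asks about random blends of items and pools the answers of similar users. It uses the rewards to select the breadth. For $s\ge d$, the linear term of its regret is $O(LT)$ with an absolute constant.

**Lower Bound Technique:** We use the Lasso to build deviations that hide an item from all adaptive questions at once. This shows that the $T^{3/4}$ term in (1) is necessary even when breadth is unlimited.

Our setting differs from [1] in two main ways. We track the smoothness $L$ of the answers, where $L=\infty$ recovers bounded errors. We also let the agent form its key-terms from a known catalog. A random vocabulary fixed before the first round suffices for this.

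## II. Related Work

**Bandits With User Clusters:** Gentile et al. [3] introduced online clustering of bandits. Wang et al. [4] added misspecified rewards, and Dai et al. [1] added misspecified conversations. Li et al. [7] weakened the assumptions on item diversity in the exactly linear model. We borrow from [1], [4] the restriction to direct neighbors when pooling users, and the notion of a minimum separable gap.

**Conversational Recommendation:** Key-term feedback was introduced in [2]. Later work studied exploratory selection [8] and key-terms generated by the system [9]. For exactly linear feedback, $\Omega(\sqrt{dT})$ lower bounds persist under conversation [10], [11]. The closest questioning rule to ours is that of Liu et al. [11], who perturb key-term features with Gaussian noise to improve exploration in a well-specified model. Our key-terms remain weighted groups of actual items, and their randomness serves to reduce bias.

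**Misspecified Linear Bandits:** The $\sqrt d$ barrier comes from hiding one good arm among many nearly orthogonal arms [5], [6]. Foster et al. [12] and Takemura et al. [13] attain the term $\epsilon\sqrt d\,T$, up to logarithms, without knowing $\epsilon$. Better guarantees are known when errors are proportional to suboptimality gaps [14], and for kernels with special spectral structure [15]. Our upper bound holds for every finite catalog and for arbitrary bounded errors in the rewards.

**Related Techniques:** If a learner can query a full ball, one-point gradient estimation [16] already recovers the slope of a nearly linear function with dimension-free bias. The difficulty here is that a query may mix only $s$ given items. Our analysis combines a Stein identity for sums of independent vectors (see [17]) with the variance calculation of Maurey's empirical method [18]. The lower bound builds on the hidden-arm instance of [5], [6] and uses a standard argument for the support size of the Lasso [19]. To our knowledge, the trade-off between breadth, questions and misspecification is new.

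## III. System Model and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_M^2=v^\top Mv$. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$, $T$ and the catalog size.

### A. Clustered Users With Misspecified Rewards

There are $u$ users, partitioned into unknown clusters $V_1,\dots,V_m$. Every user $i\in V_j$ has the unknown preference vector $\theta_i=\theta^j\in\mathbb R^d$, with $\|\theta^j\|\le1$. The catalog $\mathcal A$ consists of $N$ arms with known features $x_a$, where $\|x_a\|\le1$.

In round $t\le T$, a user $i_t$ arrives with an arm set $\mathcal A_t\subseteq\mathcal A$. The agent recommends $a_t\in\mathcal A_t$ and receives a reward in $[-1,1]$ with mean $\nu_t(a_t)$, where

$$\nu_t(a)=x_a^\top\theta_{i_t}+\epsilon_t(a),\qquad|\epsilon_t(a)|\le\epsilon .$$

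The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\nu_t(a)-\nu_t(a_t)\Big).$$

We measure preference vectors by their effect on comparisons between arms:

$$\mathcal Y=\{(x_a-x_{a'})/2:a,a'\in\mathcal A\},\qquad \|v\|_{\mathcal A}=\max_{y\in\mathcal Y}|y^\top v|.$$

### B. Key-Term Feedback and Breadth

A key-term is a probability vector $w$ on $\mathcal A$, with feature $z=\sum_aw_ax_a$. It corresponds to a normalized column of the arm/key-term weight matrix in [1], [2]. Its **breadth** is the size of the support of $w$. The agent may ask about any key-term of breadth at most $s$.

An answer in round $t$ lies in $[-1,1]$ and has mean

$$z^\top\theta_{i_t}+g_t(z),\qquad|g_t(z)|\le\epsilon .$$

The conversation rate is $b\in(0,1]$. A user is asked $\lceil bn\rceil$ questions during her first $n$ visits, so there is at most one question per round.

The arrivals, arm sets, deviations $\epsilon_t,g_t$ and feedback distributions are arbitrary but fixed in advance. Each observation is drawn independently, given the arm or key-term. Deviations may vary across users and rounds, and $\epsilon_t$ need not be related to $g_t$.

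## IV. Algorithm Design

### A. Conversation on Blended Key-Terms

The agent first computes a distribution $\pi$ on pairs $(a,a')$ of arms. With $y=(x_a-x_{a'})/2$ and $H=\mathbb E_\pi[yy^\top]$, it requires

$$\max_{y\in\mathcal Y}\|y\|_{H^{-1}}^2\le2d.\tag{2}$$

All inverses are taken on the span of $\mathcal Y$. Such a design exists by the Kiefer–Wolfowitz theorem and can be computed in polynomial time [20, Ch. 21].

Let $\mathcal S$ be the set of powers of two in $[1,\min\{s,d\}]$, and let $J=|\mathcal S|$. Put $\Sigma_1=H$, and $\Sigma_k=2H/(3k)$ for $k\ge2$.

**Algorithm 1: Conversation with breadth $k\in\mathcal S$.**

1. Let $n=\lceil k/2\rceil$. Draw $n$ independent pairs $(a_l,a_l')\sim\pi$, and put $y_l=(x_{a_l}-x_{a_l'})/2$.
2. Draw independent $\xi_1,\dots,\xi_n$, uniform on $\{-1,1\}$ if $k=1$ and uniform on $[-1,1]$ otherwise.
3. Form the key-term that gives weight $(1+\xi_l)/(2n)$ to $a_l$ and $(1-\xi_l)/(2n)$ to $a'_l$, for each $l$. Ask about it and receive $\tilde r$.
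4. With $q=\frac1n\sum_l\xi_ly_l$, return the *$k$-sample* $Y=\tilde r\,\Sigma_k^{-1}q$.

A $k$-sample is a noisy estimate of the user's preference vector. Increasing $k$ reduces its bias and increases its variance.

### B. The BLEND Algorithm

Let $\Lambda=2\log(2NT)$ and $\phi_{k,\ell}=\sqrt{10kd\Lambda/2^\ell}$. Once user $i$ has supplied $2^\ell$ $k$-samples, let $F_{i,k,\ell}$ be the mean of the first $2^\ell$ of them. We call it a *fingerprint*.

**Algorithm 2: BLEND.** In each round $t$:

1. *Conversation.* If a question is due, run Algorithm 1. Each user's questions cycle through $\mathcal S$.
2. *Cluster detection.* For each $k\in\mathcal S$, let $\ell$ be the largest level at which $F_{i_t,k,\ell}$ exists. Let $\overline V_{t,k}$ contain the users $i$ for whom $F_{i,k,\ell}$ exists and
$$\|F_{i,k,\ell}-F_{i_t,k,\ell}\|_{\mathcal A}\le5\phi_{k,\ell}.$$
3. *Proposals.* Let $\hat\theta_{t,k}$ be the mean of $F_{i,k,\ell}$ over $i\in\overline V_{t,k}$. Let $a_{t,k}$ maximize $x_a^\top\hat\theta_{t,k}$ over $\mathcal A_t$. If $i_t$ has no $k$-sample, choose $a_{t,k}$ arbitrarily.
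4. *Recommendation.* Draw $k$ from an Exp3 learner with action set $\mathcal S$. Recommend $a_{t,k}$ and update Exp3 with the reward.

BLEND runs in time polynomial in $N,d,u,T$. It does not use $\epsilon$, $L$, $m$ or any gap between clusters.

## V. Theoretical Analysis

**Assumption V.1 (Smoothness of answers):** Every $g_t$ is $L$-Lipschitz on the convex hull of the arm features, where $0<\epsilon\le L\le\infty$.

*Remark 1:* The case $L=O(\epsilon)$ includes an individual offset of norm at most $\epsilon$ from the cluster's preference vector. It also includes an interaction $z^\top Az$ with $\|A\|\le\epsilon$, and a link $\psi(z^\top\theta)$ with $\psi(0)=0$ and $|\psi'-1|\le\epsilon$. The assumption says that the user responds to the key-term's feature. If she instead reports the reward of a random item in the key-term, breadth cannot help.

Define the bias levels

$$\beta_1=2\epsilon\sqrt d,\qquad\beta_k=3L\sqrt{d/k}\quad(k\ge2),$$

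and the effective breadth and cost per round

$$k_*=\max\Big\{1,\min\big\{s,\,d,\,L\sqrt{bT/m}\big\}\Big\},\qquad\Phi=\min\big\{\epsilon\sqrt d,\ L\sqrt{d/k_*}\big\}.$$

**Definition V.1 (Separable gap):** $\gamma_k$ is the smallest distance $\|\theta^j-\theta^{j'}\|_{\mathcal A}$ that exceeds $\beta_k$. If there is none, $\gamma_k=2$. In all cases $\gamma_k\le2$.

**Lemma V.1 (Breadth reduces bias):** Let $Y$ be a $k$-sample taken in round $t$. Conditionally on the past, for all $y\in\mathcal Y$,

$$|y^\top(\mathbb EY-\theta_{i_t})|\le\beta_k,\qquad\mathbb E(y^\top Y)^2\le3kd,\qquad|y^\top Y|\le3kd .$$

**Theorem V.1 (Regret upper bound):** Let $\kappa_k=kdJ\Lambda/b$. For every $k\in\mathcal S$, BLEND satisfies

$$R(T)\le C\Big(\beta_kT+\sqrt{\kappa_kmT}\,\log(2T)+\min\Big\{\frac{\kappa_ku}{\gamma_k},\sqrt{\kappa_kuT}\Big\}\Big).\tag{3}$$

*Remark 2:* Suppose that $b$ is constant and distinct clusters are at $\|\cdot\|_{\mathcal A}$-distance at least $\gamma\in(0,2]$. For $L=O(\epsilon)$ and $s\ge d$, the largest $k$ gives

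$$R(T)\le O(\epsilon T)+\tilde O\big(d\sqrt{mT}+ud^2/\gamma\big).$$

Compared with [1], the whole factor $\sqrt{md\log T}$ disappears from the linear term. For $L=\infty$, the choice $k=1$ gives the linear term $O(\epsilon\sqrt d\,T)$, so the factor $\sqrt m$ discussed in [1] is unnecessary there too. Neither linear term requires a gap.

**Theorem V.2 (Regret lower bound):** Let $d\ge C\log(2T)$ and $m\le\min\{u,T\}$. For every algorithm there is an instance with at most $13dT$ arms on which

$$R(T)\ge c\,\min\Big\{T,\ \sqrt{mdT}+\frac{\Phi\,T}{\sqrt{\log(dT)}}\Big\}.$$

This remains true under all of the following restrictions together:

- The partition is revealed, and distinct clusters are at distance at least $3/8$.
- The arm set is the same in every round.
- Each user has one fixed $L$-Lipschitz deviation that governs both her rewards and her answers.

**Corollary V.1 (Minimax regret):** Under the conditions of Theorem V.2, consider catalogs of size at most $N$, where $N\ge13dT$.

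(i) If the partition is known, then for every $b\in(0,1]$ the minimax regret is
$$\tilde\Theta\big(\min\{T,\sqrt{mdT}+\Phi T\}\big).$$

(ii) Suppose that the partition is unknown, $b$ is constant, and clusters are at distance at least $\gamma\in(0,3/8]$. Then the same rate holds up to an additive $\tilde O(ud\min\{s,d\}/\gamma)$, and BLEND attains it.

Setting $L=\epsilon$ with constant $b$ gives (1).

*Remark 3:* The gain from breadth can be exponential. Let $L=\epsilon$ be small, let $b$ be constant, and allow catalogs of size $e^{O(d)}$. With $s=1$, Theorem V.2 shows that average regret $O(\epsilon)$ requires $T\ge e^{\Omega(d)}$. With $s=d$, Theorem V.1 attains it after $\mathrm{poly}(d,u,1/\epsilon)$ rounds.

**Proposition V.1 (Fixed vocabulary):** The agent can restrict its questions to $O(\min\{s,d\}^3\,d\log(2dT))$ key-terms, drawn at random before the first round and shared by all users. Theorem V.1 then holds with $\beta_k$ replaced by $3\beta_k$, including in Definition V.1.

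The proposition is proved in the Appendix. We prove the other results in order.

### A. Proof of Lemma V.1

The key-term has feature $z=\bar x+q$, where $\bar x=\frac1{2n}\sum_l(x_{a_l}+x_{a_l'})$. The $\xi_l$ are centered and independent of the pairs. Hence $\mathbb E[q\bar x^\top]=0$ and $\mathbb E[qq^\top]=\Sigma_k$.

Fix $y\in\mathcal Y$ and put $h=y^\top\Sigma_k^{-1}q$. Both $y$ and $q$ lie in the convex hull of the symmetric set $\mathcal Y$. By (2), both have squared $\Sigma_k^{-1}$-norm at most $3kd$. Thus $|h|\le3kd$ and $\mathbb Eh^2=\|y\|^2_{\Sigma_k^{-1}}\le3kd$. Since $y^\top Y=\tilde rh$ and $|\tilde r|\le1$, the last two claims follow.

Writing $g=g_t$, we also have

$$y^\top\mathbb EY=y^\top\theta_{i_t}+\mathbb E[h\,g(z)].$$

For $k=1$, Cauchy–Schwarz bounds the last term by $\epsilon\sqrt{3d}\le\beta_1$ in absolute value.

Now let $k\ge2$ and $L<\infty$. A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant [21]. Mollifying the extension preserves this constant and converges uniformly. We may therefore assume that $g$ is smooth with $\|\nabla g\|\le L$.

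For $\xi$ uniform on $[-1,1]$ and smooth $\varphi$, integration by parts gives

$$\mathbb E[3\xi\,\varphi(\xi)]=\mathbb E[\tau(\xi)\,\varphi'(\xi)],\qquad\tau(\xi)=\tfrac32(1-\xi^2).$$

Here $\mathbb E\tau=1$ and $\mathbb E\tau^2=6/5$. Put $v=H^{-1}y$, so that $h=\sum_l3\xi_l\,y_l^\top v$. Since $\partial z/\partial\xi_l=y_l/n$, applying the identity to each $\xi_l$ gives

$$\mathbb E[h\,g(z)]=\mathbb E[U^\top\nabla g(z)],\qquad U=\frac1n\sum_{l=1}^n\tau(\xi_l)\,(y_l^\top v)\,y_l .$$

The same gradient multiplies all $n$ summands, so only the norm of their average matters. The summands are independent with mean $Hv=y$. Each has second moment at most $\frac65\|v\|_H^2\le\frac{12}5d$. Using $n=k/2$ and $k\le d$,

$$\mathbb E\|U\|^2\le1+\frac{12d}{5n}\le\frac{9d}k .$$

Therefore $|\mathbb E[hg(z)]|\le L\,\mathbb E\|U\|\le\beta_k$. ∎

### B. Proof of Theorem V.1

With $J$ actions and losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2TJ\log J}$ against each fixed action [22, Thm. 3.1]. After rescaling the rewards, this is absorbed by the second term of (3). It suffices to fix $k$ and bound the regret $R_t$ of the proposals $a_{t,k}$.

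Drop the index $k$. Put $D=10kd\Lambda$ and $M=J/b$, so that $MD=10\kappa$ and $\phi_\ell=\sqrt{D/2^\ell}$. Let $\ell_t$ be the level used in round $t$. Since the proposal is greedy and $\epsilon\le\beta$,

$$R_t\le\min\{2,\ 2\|\hat\theta_t-\theta_{i_t}\|_{\mathcal A}+2\beta\}.\tag{4}$$

**Concentration.** The rounds in which $k$-samples are taken are nonrandom. Let $I$ be a nonrandom set of $n\ge D$ such rounds, and fix $y\in\mathcal Y$. We use Freedman's inequality [23] with variance bound $3kd$ and increment bound $6kd$. For $x\le1$, the average of $y^\top Y_t$ over $I$ differs from the average of its conditional means by more than $x$ with probability at most

$$2\exp\Big(-\frac{nx^2}{6kd+4kdx}\Big)\le2e^{-nx^2/(10kd)}.$$

By Lemma V.1 and a union bound over $\mathcal Y$, with probability at least $1-2N^2e^{-\Lambda}$,

$$\Big\|\frac1n\sum_{t\in I}(Y_t-\theta_{i_t})\Big\|_{\mathcal A}\le\beta+\sqrt{D/n}.\tag{5}$$

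Let $W_t$ be the set of users $i$ who have a level-$\ell_t$ fingerprint in round $t$ and satisfy $\|\theta_i-\theta_{i_t}\|_{\mathcal A}\le\beta$. This set is nonrandom.

Whenever they number at least $D$, apply (5) to the samples of each single fingerprint, and to the pooled samples of the level-$\ell_t$ fingerprints of each $W_t$. There are at most $2T$ such sets, so all these bounds hold with probability at least $1-1/T$. Failure contributes at most $2$ to the expected regret. Assume from now on that they hold.

**A bound for every round.** We have $\|\hat\theta_t-F_{i_t,\ell_t}\|_{\mathcal A}\le5\phi_{\ell_t}$. Thus (4) and (5) give

$$R_t\le12\phi_{\ell_t}+4\beta.\tag{6}$$

If $\phi_{\ell_t}>1$, this holds trivially.

Suppose that round $t$ is the user's $n$th visit. She has at least $\lfloor n/M\rfloor$ samples. Hence $n<2^{\ell_t+1}M$, or $n<M$ if she has no sample. In both cases,

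$$R_t\le12\sqrt{2MD/n}+4\beta.\tag{7}$$

Summing over visits and users gives $O(\beta T+\sqrt{\kappa uT})$. This proves (3) with the second entry of the minimum.

**The gain from pooling.** For the first entry, divide the rounds into three kinds.

(a) *The user has no sample, or $\phi_{\ell_t}\ge\gamma/9$.* Then $n\le162MD/\gamma^2$. By (7), these rounds cost $O(MD/\gamma)$ per user, plus $4\beta$ per round.

(b) *$\phi_{\ell_t}<\beta$.* Then (6) gives $R_t\le16\beta$.

(c) *$\beta\le\phi<\gamma/9$, where $\phi=\phi_{\ell_t}$.* Here $\phi<1$, so every level-$\ell_t$ fingerprint is within $2\phi$ of its user's preference vector.

The fingerprint of a user in $W_t$ is thus within $\beta+4\phi\le5\phi$ of that of $i_t$. Any other fingerprint at this level is at distance at least $\gamma-4\phi>5\phi$. So $\overline V_t=W_t$, and (4) and (5) give

$$R_t\le6\beta+2\phi_{\ell_t}/\sqrt{|W_t|}.$$

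Fix a cluster and a level $\ell$. The $p$th member of the cluster to reach this level spends at most $2^{\ell+1}M$ rounds there, and in those rounds $|W_t|\ge p$. Therefore

$$\sum_{t\text{ of kind (c)}}\frac{\phi_{\ell_t}^2}{|W_t|}\le m\sum_{0\le\ell\le\log_2T}\ \sum_{p\le T}\frac{2MD}p=O\big(m\kappa\log^2(2T)\big).$$

By Cauchy–Schwarz, rounds of kind (c) cost $O(\beta T+\sqrt{\kappa mT}\log(2T))$. Adding the three kinds proves (3). ∎

### C. Proof of Theorem V.2

We first ignore the separation requirement and strengthen the agent. It knows the partition, and its key-term weights may have total mass less than one.

Let $N=12dT$ and $\rho=64\log N/d$. The condition on $d$ ensures $\rho\le1/16$. Let $X$ be the matrix with columns $x_a$. Let $X_S$ be its restriction to the columns in $S$, and $\Pi_S$ the projection onto their span. The possible queries, which include the arms, form the set

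$$Z=\{Xw:\ w\ge0,\ \|w\|_1\le1,\ |\operatorname{supp}w|\le s\}.$$

**Lemma V.2 (Catalog):** There are unit vectors $x_1,\dots,x_N$ such that, for every nonempty $S$,

$$\|\Pi_Sx_a\|^2\le\rho|S|\quad(a\notin S),\qquad\|X_S\|^2\le64+\rho|S|.\tag{8}$$

*Proof:* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. For fixed unit vectors $v,v'$, Hoeffding's inequality shows that each of $v^\top x_a$ and $v^\top X_Sv'$ exceeds $r$ with probability at most $e^{-dr^2/2}$.

Let $|S|=p$. Given $X_S$, take a $1/2$-net of size at most $5^p$ of the unit sphere of its span. Then $\|\Pi_Sx_a\|$ is at most twice the maximum of $v^\top x_a$ over the net. So the first bound fails with probability at most $5^pe^{-d\rho p/8}=5^pN^{-8p}$.

Similarly, $\|X_S\|$ is at most twice the maximum of $v^\top X_Sv'$ over $1/4$-nets of sizes at most $9^d$ and $9^p$. So the second bound fails with probability at most $9^{d+p}e^{-8d}N^{-8p}\le9^pN^{-8p}$.

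There are at most $N^{2p}$ choices of $(S,a)$, and $2\sum_{p\ge1}(9N^{-6})^p<1$. ∎

The deviation will cancel the hidden preference on a sparse approximation of each query. To keep the deviation smooth, that approximation must be a Lipschitz function of the query.

**Definition V.2 (Mask):** A mask of *size* $p$ and *leak* $\omega$ is a map $\alpha:Z\to\mathbb R^N$ such that, with $Q(z)=X\alpha(z)$:

1. $|\operatorname{supp}\alpha(z)|\le p$ and $\|\alpha(z)\|_1\le2$ for all $z\in Z$.
2. $\alpha(x_a)=e_a$, the $a$th basis vector, for all $a$.
3. $Q$ is $2$-Lipschitz, and $\|z-Q(z)\|^2\le\omega$ for all $z\in Z$.

**Lemma V.3 (Two masks):** There is a mask of size $\min\{s,d+1\}$ and leak $0$. For every $\lambda\in[4\rho,1/2]$, there is a mask of size $256/\lambda$ and leak $18\lambda$.

*Proof:* For the first mask, let $\alpha(z)$ be a sparsest admissible weight vector representing $z$. Carathéodory's theorem bounds its support by $d+1$, and $Q$ is the identity.

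For the second, choose a Lasso solution

$$\hat\alpha(z)\in\arg\min_{\alpha}\ \tfrac12\|z-X\alpha\|^2+\lambda\|\alpha\|_1,\qquad v=z-X\hat\alpha(z).$$

Optimality is equivalent to $|x_a^\top v|\le\lambda$ for all $a$, together with $x_a^\top v=\lambda\operatorname{sign}\hat\alpha_a$ on the support $S$ of $\hat\alpha$. We may thus take $\hat\alpha(x_a)=(1-\lambda)e_a$. Set $\alpha=\hat\alpha/(1-\lambda)$, which gives property 2.

Comparing the objective with its value at a weight vector representing $z$ gives $\frac12\|v\|^2+\lambda\|\hat\alpha\|_1\le\lambda$. Hence $\|v\|^2\le2\lambda$ and $\|\alpha\|_1\le2$. By (8),

$$\lambda^2|S|=\|X_S^\top v\|^2\le2\lambda(64+\rho|S|).$$

Since $\rho\le\lambda/4$, this gives $|S|\le256/\lambda$ and proves property 1.

For two queries $z,z'$, the optimality conditions imply $(v-v')^\top X(\hat\alpha-\hat\alpha')\ge0$. Therefore

$$\|X(\hat\alpha-\hat\alpha')\|^2\le(z-z')^\top X(\hat\alpha-\hat\alpha').$$

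So $X\hat\alpha$ is $1$-Lipschitz and $Q$ is $2$-Lipschitz. Finally, $z-Q(z)=(v-\lambda z)/(1-\lambda)$ has norm at most $2(\sqrt{2\lambda}+\lambda)\le\sqrt{18\lambda}$. ∎

**Lemma V.4 (Hiding an arm):** Fix $\Delta>0$ and a mask of size $p$ and leak $\omega$. For each arm $a$ there is a function $g^a:\mathbb R^d\to\mathbb R$ with

$$|g^a|\le2\Delta\sqrt\rho,\qquad\operatorname{Lip}(g^a)^2\le4\Delta^2\min\{1,2p\rho\},\tag{9}$$

such that the functions $\mu_a(z)=\Delta x_a^\top z+g^a(z)$ satisfy:

- $|\mu_a|\le2\Delta$ on $Z$.
- $\mu_a(x_a)\ge\Delta/2$, and $\mu_a(x_{a'})=0$ for $a'\ne a$.
- For every $z\in Z$,
$$\frac1N\sum_a\mu_a(z)^2\le\Delta^2\Big(\frac{4p}N+2\rho\omega\Big).\tag{10}$$

*Proof:* On $G_a=\{z\in Z:a\notin\operatorname{supp}\alpha(z)\}$, define $g^a(z)=-\Delta x_a^\top Q(z)$. By (8), distinct arms have inner product at most $\sqrt\rho$ in absolute value. Hence $|g^a|\le2\Delta\sqrt\rho$ on $G_a$.

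For $z,z'\in G_a$, the vector $Q(z)-Q(z')$ lies in the span of a set $S\not\ni a$ of at most $2p$ arms. Thus

$$|g^a(z)-g^a(z')|\le2\Delta\|\Pi_Sx_a\|\,\|z-z'\|,$$

and (9) holds on $G_a$. Extend $g^a$ to $\mathbb R^d$ with the same Lipschitz constant [21], and truncate it at $\pm2\Delta\sqrt\rho$. Then (9) holds everywhere. Since $2\sqrt\rho\le1/2$, we get $|\mu_a|\le2\Delta$ on $Z$ and $\mu_a(x_a)\ge\Delta/2$.

On $G_a$ we have $\mu_a(z)=\Delta x_a^\top(z-Q(z))$, which vanishes at every other arm. Each $z$ lies outside $G_a$ for at most $p$ values of $a$. Hence

$$\sum_a\mu_a(z)^2\le4p\Delta^2+\Delta^2\|X\|^2\omega .$$

Finally, $\|X\|^2\le64+\rho N\le2\rho N$, which gives (10). ∎

We now prove the theorem in four steps.

**Step 1: Choice of parameters.** Set $\Delta=2^{-9}\min\{1,\Phi/\sqrt{\log N}\}$. Then

$$\Delta^2\rho\le2^{-12}\min\{\epsilon^2,L^2/k_*\}.\tag{11}$$

If $k_*=\min\{s,d\}$ or $k_*>1/(8\rho)$, use the first mask. Then $\omega=0$ and $\min\{1,2p\rho\}\le8k_*\rho$.

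Otherwise $L\sqrt{bT/m}\le k_*\le1/(8\rho)$. Use the second mask with $\lambda=1/(2k_*)$, so that $p=512k_*\le d/\log N$ and $\omega=9/k_*$.

In both cases $p\le2d$ and $\min\{1,2p\rho\}\le1024k_*\rho$. By (9) and (11), every $g^a$ is bounded by $\epsilon$ and is $L$-Lipschitz. Moreover, for any $B\le2bT/m+1$,

$$2B\rho\omega\Delta^2\le36\cdot2^{-12}+18\rho\Delta^2\le1/16.\tag{12}$$

**Step 2: The misspecification term.** Let one user from each cluster arrive in rotation, and offer all $N$ arms in every round. Give each cluster an independent uniform hidden arm $a$, the preference vector $\Delta x_a$ and the deviation $g^a$. All feedback takes values in $\{-1,1\}$ with mean $\mu_a$.

Fix a cluster and condition on the hidden arms of the others. This cluster has $n\le2T/m$ rounds and $B=\lceil bn\rceil$ questions, where $B\le n\le T$. Let $P_a$ be the law of the interaction when its hidden arm is $a$. Let $P_0$ be the law when all of its feedback has mean zero.

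For $|\mu|\le1/2$, the relative entropy of a fair sign with respect to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)\le\mu^2$. Averaged over $a$, a recommendation therefore contributes at most $4\Delta^2/N$, and a question contributes at most the right side of (10). These bounds hold for every query, so they apply to adaptive agents. The chain rule and (12) give

$$\frac1N\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{4\Delta^2(n+Bp)}N+2B\rho\omega\Delta^2\le\Delta^2+\frac1{16}\le\frac18 .$$

Let $n_a$ count the recommendations of $a$ to this cluster. By Pinsker's and Jensen's inequalities,

$$\frac1N\sum_a\frac{\mathbb E_an_a}n\le\frac1N\sum_a\frac{\mathbb E_0n_a}n+\frac14=\frac1N+\frac14\le\frac12.\tag{13}$$

Every other recommendation loses at least $\Delta/2$. Summing over clusters, the expected regret is at least $\Delta T/4$. Some choice of hidden arms attains this bound.

**Step 3: The statistical term.** Repeat Step 2 with the $d$ standard basis vectors as arms, no deviation, and preference vectors $\Delta'e_a$, where $\Delta'=\min\{1/2,\sqrt{md/(32T)}\}$.

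Every query has norm at most one, so each observation contributes at most $\Delta'^2/d$ to the average relative entropy. A cluster has at most $4T/m$ observations, so the total is at most $1/8$. Thus (13) holds with $d$ in place of $N$. The regret is at least $\Delta'T/2\ge c\min\{T,\sqrt{mdT}\}$.

The larger of the bounds from Steps 2 and 3 gives the stated rate.

**Step 4: Separated clusters.** Carry out the construction in dimension $\lfloor d/2\rfloor$, which changes the bound by a constant factor. Embed its arms as $(x,0)$. Add $m$ arms $(0,x_j)$ that are never offered, with $x_1,\dots,x_m$ taken from Lemma V.2. The catalog has at most $13dT$ arms.

Replace $\theta^j$ by $\frac12(\theta^j,x_j)$, and replace each deviation $g$ by $(z_1,z_2)\mapsto\frac12g(z_1)$. Distinct clusters are now at $\|\cdot\|_{\mathcal A}$-distance at least $\frac14\|x_j-x_{j'}\|^2\ge3/8$.

Every key-term has a feature $(z_1,z_2)$ in which $z_1$ is a legal query for the strengthened agent. That agent can simulate the new feedback. With probability $1/2$ it passes on the original feedback at $z_1$, and otherwise it draws a sign with the known mean $x_j^\top z_2$. Regret in the new instance is half of that in the original one, so the lower bound transfers. ∎

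### D. Proof of Corollary V.1

The lower bounds follow from Theorem V.2, and $R(T)\le2T$ always holds. For the remaining upper bounds there are two cases.

If $\Phi<\epsilon\sqrt{d/2}$, then $\Phi=L\sqrt{d/k_*}$ and $2<k_*\le L\sqrt{bT/m}$. Choose $k\in\mathcal S$ with $k_*/2<k\le k_*$. Then $\beta_k=O(\Phi)$ and $\sqrt{kdmT/b}\le\Phi T$. So the first two terms of (3) are $\tilde O(\Phi T)$.

If $\Phi\ge\epsilon\sqrt{d/2}$, choose $k=1$. The first two terms of (3) are then $\tilde O(\Phi T+\sqrt{mdT/b})$. Since $\gamma_k\ge\gamma$, the two cases prove (ii).

For (i), treat each cluster as one user. The proof of Theorem V.1 needs only that $n$ visits bring at least $bn$ questions at nonrandom times, so (3) holds with $u=m$. This settles the first case.

In the second case, ignore the conversation and run the algorithm of Takemura et al. [13] on each cluster. Over $n$ rounds with at most $N$ arms per round and misspecification $\epsilon$, its regret is $\tilde O(\sqrt{dn\log N}+\epsilon\sqrt d\,n)$. Summing over clusters gives $\tilde O(\sqrt{mdT}+\Phi T)$. ∎

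## VI. Conclusion

We determined, up to logarithmic factors, how much conversation can reduce the cost of misspecification. When $L=O(\epsilon)$, key-terms of breadth $k\le d$ reduce the amplification from $\sqrt d$ to $\sqrt{d/k}$. Doing so takes about $k^2/\epsilon^2$ questions per cluster. Both the breadth and the questions are necessary, and clustering allows users to share the questions.

We have not shown that the additive cost of finding the clusters is optimal, and the exact rate for unknown clusters without a gap remains open. It also remains to characterize how much of the gain is available from a given vocabulary, and to measure how smooth real users' answers are.

## Appendix: Proof of Proposition V.1

For each $k\in\mathcal S$, draw $n_k=\lceil Ck^3d\log(2dT)\rceil$ independent copies $(\bar x_r,q_r)$ of the variables in the proof of Lemma V.1. Include both key-terms $\bar x_r\pm q_r$ in the vocabulary. The second is obtained by negating all the $\xi_l$. Summing $2n_k$ over $k$ gives the stated size.

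Put $\hat\Sigma=n_k^{-1}\sum_rq_rq_r^\top$. To take a $k$-sample, choose $r$ and a sign $\sigma$ uniformly, ask about $\bar x_r+\sigma q_r$, and return $Y=\sigma\tilde r\,\hat\Sigma^{-1}q_r$.

For a round $t$, define

$$\delta_r=\tfrac12\big(g_t(\bar x_r+q_r)-g_t(\bar x_r-q_r)\big),\qquad \eta_r=\Sigma_k^{-1/2}q_r,$$

$$G=\frac1{n_k}\sum_r\eta_r\eta_r^\top,\qquad\hat v=\frac1{n_k}\sum_r\delta_r\eta_r,\qquad v=\mathbb E\hat v .$$

We have $\mathbb E\eta_r\eta_r^\top=I$, $\|\eta_r\|^2\le3kd$ and $|\delta_r|\le\epsilon$. In particular $\|v\|\le\epsilon$.

By the matrix Bernstein inequality [24], for $x\le1$ each of the events $\|G-I\|>x$ and $\|\hat v-v\|>\epsilon x$ has probability at most $2d\exp(-c\,n_kx^2/(kd))$. Take $x=1/(2k)$. The deviations are fixed in advance, so a union bound shows that, with probability at least $1-1/T$, neither event occurs for any $t$ or $k$. In that case $\|G^{-1}\|\le2$ and

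$$\|G^{-1}\hat v-v\|\le2\big(\|\hat v-v\|+\|G-I\|\,\|v\|\big)\le2\epsilon/k .$$

In a direction $y\in\mathcal Y$, the original sample has bias $y^\top\Sigma_k^{-1/2}v$. Given the vocabulary, the new sample has bias $y^\top\Sigma_k^{-1/2}G^{-1}\hat v$. These differ by at most $\sqrt{3kd}\cdot2\epsilon/k\le2\beta_k$.

Also $\hat\Sigma\succeq\Sigma_k/2$, so the other two bounds of Lemma V.1 hold with $6kd$ in place of $3kd$. After multiplying the radii $\phi_{k,\ell}$ by $\sqrt2$, the proof of Theorem V.1 applies with bias $3\beta_k$. The failure event adds at most $2$ to the expected regret. ∎

## References

[1] X. Dai, Z. Wang, J. Xie, X. Liu, and J. C. S. Lui, "Conversational recommendation with online learning and clustering on misspecified users," *IEEE Trans. Knowl. Data Eng.*, 2024, doi: 10.1109/TKDE.2024.3423442.

[2] X. Zhang, H. Xie, H. Li, and J. C. S. Lui, "Conversational contextual bandit: Algorithm and application," in *Proc. Web Conf.*, 2020.

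[3] C. Gentile, S. Li, and G. Zappella, "Online clustering of bandits," in *Proc. ICML*, 2014.

[4] Z. Wang, J. Xie, X. Liu, S. Li, and J. C. S. Lui, "Online clustering of bandits with misspecified user models," in *Proc. NeurIPS*, 2023.

[5] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?" in *Proc. ICLR*, 2020.

[6] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[7] Z. Li, M. Liu, X. Dai, and J. C. S. Lui, "Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts," in *Proc. ICLR*, 2025.

[8] Z. Wang, X. Liu, S. Li, and J. C. S. Lui, "Efficient explorative key-term selection strategies for conversational contextual bandits," in *Proc. AAAI*, 2023.

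[9] J. Wu, C. Zhao, T. Yu, J. Li, and S. Li, "Clustering of conversational bandits for user preference learning and elicitation," in *Proc. CIKM*, 2021.

[10] Z. Li, M. Liu, and J. C. S. Lui, "FedConPE: Efficient federated conversational bandits with heterogeneous clients," 2024, *arXiv:2405.02881*.

[11] M. Liu, Z. Li, X. Dai, and J. C. S. Lui, "Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits," in *Proc. KDD*, 2025.

[12] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *Proc. NeurIPS*, 2020.

[13] K. Takemura et al., "A parameter-free algorithm for misspecified linear contextual bandits," in *Proc. AISTATS*, 2021.

[14] C. Liu et al., "No-regret linear bandits under gap-adjusted misspecification," 2025, *arXiv:2501.05361*.

[15] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," 2026, *arXiv:2605.05967*.

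[16] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[17] T. A. Courtade, M. Fathi, and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 55, 2019.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, 2009.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[21] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[22] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, vol. 5, 2012.

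[23] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
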